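\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
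\newcommand{\step}[1]{\smallskip\noindent\textbf{\emph{#1}}:}

\title{\LARGE \bf On the Limits of Consistent Estimation for Large Bernoulli Autoregressive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernoulli Autoregressive (BAR) process is a Markov chain on $\{0,1\}^p$ in which each node responds to its parents in a directed graph and to its own noise source. Xie, Katselis, Beck and Srikant proved that the Maximum Likelihood (ML) estimator and a closed-form estimator are strongly consistent when $p$ is fixed. We determine how far consistency extends as $p$ grows. We keep their parameter spaces, with fixed bounds on the noise, and measure the largest error over all parameters after $T$ transitions. With positive correlations only, a uniformly consistent estimator exists if and only if $T/(p\log p)\to\infty$. When negative correlations are also allowed, one exists if and only if $T\log p/p^2\to\infty$. In both variants, the ML estimator is uniformly consistent if and only if $T/p^2\to\infty$, so it is optimal in neither. The lower bounds already hold for the noise weights, and they are matched by polynomial-time estimators. For in-degree at most $d$, we find the minimax error up to constants when $d\le p^{1/2-\gamma}$ or $d\ge p^{1/2+\gamma}$, for any fixed $\gamma>0$.
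\end{abstract}

\section{INTRODUCTION}

Opinions, infections and regulatory signals are often recorded as binary time series indexed by the nodes of a network. A model fitted to such a record should tell who influences whom, and also how much of each node's behavior the network does not explain. For a large network, the main question is how long the record must be before all these quantities can be trusted.

The Bernoulli Autoregressive (BAR) model of Katselis, Beck and Srikant \cite{KBS} has a parameter for each of them. Node $i$ has edge weights $a_{ij}$, a noise weight $b_i=1-\sum_j|a_{ij}|$ and a noise bias $\rho_i$. In \cite{KBS}, bounded-degree graphs on $p$ nodes are recovered from $O(\log^2p)$ observations, and $\Omega(d\log p)$ observations are shown to be necessary for in-degree $d\ll p$. Xie, Katselis, Beck and Srikant \cite{XKBS} considered the full parameter tuple. For fixed $p$, they proved strong consistency of the Maximum Likelihood (ML) estimator and of a closed-form estimator, first with \emph{positive correlations} only ($a_{ij}\ge0$) and then for the \emph{generic} model with both signs. They later gave sample complexity upper bounds for an indirect ML estimator \cite{XKBS2}. Related work treats sparse logistic autoregressions \cite{HRW,Pandit}, the voter model \cite{VZ} and the edge density of a random influence graph \cite{CLO}. We know of no earlier lower bound for the noise parameters of a BAR model or for its ML estimator.

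A second relevant line of work concerns functionals of Gaussian means. Polynomial approximation and moment matching give the optimal rate for the $\ell_1$ norm \cite{LNS,CL}. For sparse means, the rates for both the sum and the $\ell_1$ norm change when the sparsity reaches the square root of the dimension \cite{CCT1,CCT2}. Averages of functions of regression coefficients, including absolute moments, have recently been studied in \cite{Semi}. None of these results covers a single trajectory of a Markov chain.

In this paper, we determine how far the results of \cite{XKBS} can be improved. The starting point is the noise weight. It is determined by the edge weights, and \cite{XKBS} accordingly treats it as redundant. However, it is a linear function of a row of weights in the positive model and a nonsmooth function in the generic model. Table~\ref{tab} shows the consequences. Without a degree bound, small constant accuracy requires order $p\log p$ observations in the positive model and order $p^2/\log p$ in the generic model. The ML estimator requires order $p^2$ in both. Negative correlations change the rate only by a constant factor when $d\le p^{1/2-\gamma}$, but they raise the sample complexity by a factor $p/\log^2p$ when $d=p$.

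\begin{table}[h]
\centering
\caption{Worst-case error, capped at $1$, for large $p$ and all $T$. Entries are sharp up to constants that depend on the noise bounds, the confidence level and $\gamma$.}
\label{tab}
\begin{tabular}{lcc}
\hline
 & Positive & Generic\\ \hline
Minimax, $d\le p^{1/2-\gamma}$ & $d\sqrt{\log p/T}$ & $d\sqrt{\log p/T}$\\
Minimax, $d\ge p^{1/2+\gamma}$ & $\sqrt{p\log p/T}$ & $d/\sqrt{T\log p}$\\
ML, no degree bound & $p/\sqrt T$ & $p/\sqrt T$\\ \hline
\end{tabular}
\end{table}

The form of the minimax rates is suggested by \cite{CL,CCT1,CCT2}. The difficulty is to attain them, for all rows at once and without losing a logarithm, when the regressors are generated by the chain itself and have an unknown, possibly ill-conditioned covariance. We use the decorrelating weights of Deshpande, Mackey, Syrgkanis and Taddy \cite{DMST}, which amount to stochastic gradient descent in reversed time; see also \cite{Kow,Kha}. A suitable step size schedule makes the bias negligible and the variance $O(1/T)$ in every direction once $T\ge Cp\log p$. We then show that these two moment bounds suffice for polynomial approximation, with no Gaussian assumption.

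Section~\ref{sec:model} fixes the model and the error criterion. Section~\ref{sec:lbpos} gives a lower bound for the positive model, and Section~\ref{sec:ml} analyzes the ML estimator. Section~\ref{sec:cf} constructs an optimal closed-form estimator for the positive model. Sections~\ref{sec:lbgen} and~\ref{sec:ubgen} contain matching bounds for the generic model. Section~\ref{sec:rates} collects the rates, and Section~\ref{sec:concl} lists what remains open.

\textbf{Notation}: Bold letters denote vectors and matrices, $\one$ is the all-ones vector and $\be_j$ is the $j$-th unit vector. We write $x^{\pm}=\max\{\pm x,0\}$ and $x\wedge y=\min\{x,y\}$. For a vector, a matrix or a parameter tuple, $\|\cdot\|_\infty$ is the largest absolute entry. The symbol $\preceq$ is the semidefinite order, TV stands for total variation, and logarithms are natural.

\section{THE BAR MODEL AND THE ESTIMATION ERROR}
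\label{sec:model}

Fix $b_{min}\in(0,1)$ and $0<\rho_{min}<\rho_{max}<1$. A parameter is a tuple $\theta=(\bA,\bb,\brho)$, where $\bA\in\mathbb R^{p\times p}$ has rows $\ba_i^\top$ and
\[
b_i=1-\|\ba_i\|_1\ge b_{min},\qquad \rho_i\in[\rho_{min},\rho_{max}].
\]
Given $\bX(k)=\bx$, the entries of $\bX(k+1)$ are independent Bernoulli variables with means
\begin{align}
q_i(\bx)&=\sum_j\left[a_{ij}^+x_j+a_{ij}^-(1-x_j)\right]+b_i\rho_i\nonumber\\
&=\tfrac12+h_i+\ba_i^\top(\bx-\tfrac12\one),\quad h_i=b_i(\rho_i-\tfrac12).\label{eq:q}
\end{align}
This is the generic model of \cite{XKBS}, whose two weight matrices are the positive and negative parts of $\bA$. Let $\tilde\Theta_d$ be the set of parameters with at most $d$ nonzero entries in each row of $\bA$, where $1\le d\le p$. Let $\Theta_d\subset\tilde\Theta_d$ be the subset with all $a_{ij}\ge0$. The parameter spaces of \cite{XKBS} are $\Theta_p$ and $\tilde\Theta_p$.

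Put $\beta=b_{min}(\rho_{min}\wedge(1-\rho_{max}))<1/2$. Then $\beta\le q_i\le1-\beta$ and $q_i(1-q_i)\ge\beta/2$. Moreover,
\begin{equation}\label{eq:inv}
\begin{gathered}
a_{ij}=q_i(\be_j)-q_i(\mathbf 0),\qquad b_i\rho_i=\min q_i,\\
b_i=1-\max q_i+\min q_i,
\end{gathered}
\end{equation}
where the extrema are over $\{0,1\}^p$.

We observe $\bX(0),\dots,\bX(T)$. Fix $\delta\in(0,1/4]$. The \emph{error} $\cE(\hat\theta,\Theta)$ of an estimator on a class $\Theta$ is the infimum of the $\epsilon$ for which
\[
P_\theta\big(\|\hat\theta-\theta\|_\infty>\epsilon\big)\le\delta
\]
holds for every $\theta\in\Theta$ and every initial distribution. The \emph{minimax error} is $\cE^*(\Theta)=\inf_{\hat\theta}\cE(\hat\theta,\Theta)$. A constant estimator shows that $\cE^*\le1$. Estimates need not lie in $\Theta$; projecting them onto $\Theta$ at most doubles the error.

Throughout, positive constants $c,C,C_0,\dots$ and those implied by $\asymp$ depend only on $b_{min},\rho_{min},\rho_{max},\delta$ and, where it appears, $\gamma$. \emph{All theorems are asserted for every $T\ge1$ and every $p$ larger than such a constant.} A term $o(1)$ tends to zero as $p\to\infty$, uniformly in $\theta$ and in the range of $T$ under discussion.

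The next lemma is a form of the rapid mixing established in \cite{KBS}.

\begin{lemma}\label{lem:mix}
Take $N$ disjoint time intervals, each starting at least $t$ steps after the end of the previous one, and the first at time $t$ or later. The joint law of the corresponding pieces of the trajectory is within TV distance $Np(1-b_{min})^t$ of the law of $N$ independent stationary pieces.
\end{lemma}
\begin{proof}
Drive two chains with common uniform variables. Given their states $\bx,\bx'$, they next disagree at node $i$ with probability $|q_i(\bx)-q_i(\bx')|\le\sum_j|a_{ij}||x_j-x_j'|$. The largest disagreement probability therefore contracts by a factor $1-b_{min}$ at every step. After $t$ steps from any state, the chain is within $p(1-b_{min})^t$ of stationarity. Apply this at the start of each interval, conditionally on the past.
\end{proof}

\section{A LOWER BOUND FOR THE BAR MODEL WITH POSITIVE CORRELATIONS}
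\label{sec:lbpos}

Both minimax lower bounds use the same test networks. Fix $\rho_0\in(\rho_{min},\rho_{max})$ with $\rho_0\ne1/2$, and put
\[
\omega=\rho_0(1-\rho_0),\qquad n=\lfloor p/2\rfloor,\qquad s=d\wedge n.
\]
In the \emph{null network} there are no edges. Nodes $1,\dots,n$, called \emph{sources}, have bias $\rho_{min}$, and the other nodes have bias $\rho_0$. The initial distribution is always the stationary law of this network. A \emph{test network} modifies a single node $i>n$, by setting
\begin{equation}\label{eq:test}
q_i(\bx)=\rho_0+\ba^\top(\bx-\mu\one),
\end{equation}
where $\ba$ is supported on the sources. In this section, $\ba\ge0$ and $\mu=\rho_{min}$. In Section~\ref{sec:lbgen}, $\ba$ is signed and $\mu=1/2$. In both cases $\min q_i=\rho_0-\mu\|\ba\|_1$, so (\ref{eq:inv}) gives
\begin{equation}\label{eq:testpar}
b_i=1-\|\ba\|_1,\qquad \rho_i=\mu+\frac{\rho_0-\mu}{1-\|\ba\|_1}.
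\end{equation}
There is thus a constant $\epsilon_0>0$ such that the parameter is admissible whenever $\|\ba\|_1\le\epsilon_0$. Both $b_i$ and $\rho_i$ are monotone in $\|\ba\|_1$, with slopes bounded away from zero.

\begin{theorem}\label{thm:lbpos}
For every $d$,
\[
\cE^*(\Theta_d)\ge c\left(1\wedge s\sqrt{\frac1T\log\Big(1+\frac{n\log n}{2s^2}\Big)}\right).
\]
The bound also holds for estimating only $\bb$, only $\brho$, or only $\min_ib_i$.
\end{theorem}
\begin{proof}
We use a random support, as in \cite{CCT1}, together with a random target. Choose $i$ uniformly from $\{n+1,\dots,2n\}$ and, independently, a uniform set $S$ of $s$ sources. Let $\ba$ equal $\tau$ on $S$ and zero elsewhere. The likelihood ratio with respect to the null network is
\[
\Lambda_{i,S}=\prod_{k=0}^{T-1}\Big[1+\frac{\tau}{\omega}\big(X_i(k+1)-\rho_0\big)\sum_{j\in S}\big(X_j(k)-\mu\big)\Big].
\]
Under the null network all the $X_j(k)$ are independent. Hence $E[\Lambda_{i,S}\Lambda_{i',S'}]$ equals $1$ if $i\ne i'$, and equals $(1+\kappa\tau^2|S\cap S'|)^T$ if $i=i'$, where $\kappa=\mu(1-\mu)/\omega$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \cite{Hoe}. The $\chi^2$ divergence of the mixture from the null law is therefore at most
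\[
\frac1nE\,e^{\kappa T\tau^2|S\cap S'|}\le\frac1n\exp\Big(\frac{s^2}{n}\big(e^{\kappa T\tau^2}-1\big)\Big).
\]
Take the largest $\tau$ such that $s\tau\le\epsilon_0$ and $\kappa T\tau^2\le\log(1+n\log n/(2s^2))$. The divergence is then at most $n^{-1/2}$, so the two error probabilities of any test sum to at least $1-o(1)$.

By (\ref{eq:testpar}), each of $\bb$, $\brho$ and $\min_ib_i$ differs from its null value by at least $cs\tau$ under every alternative. An estimator with error below $cs\tau/2$ would give a test whose error probabilities sum to at most $2\delta\le1/2$. This is impossible.
\end{proof}

\section{MAXIMUM LIKELIHOOD ESTIMATION}
\label{sec:ml}

As in \cite{XKBS}, the initial distribution does not enter the likelihood. Both parameter spaces are products over the rows, so the $i$-th row of an ML estimator maximizes
\[
\frac1T\sum_{k=0}^{T-1}\ell\big(X_i(k+1),q_i(\bX(k))\big),
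\]
where $\ell(y,q)=y\log q+(1-y)\log(1-q)$. For $q\in[\beta,1-\beta]$, we have $|\partial_q\ell|\le1/\beta$ and $1\le-\partial_q^2\ell\le1/\beta^2$.

\begin{theorem}\label{thm:ml}
Let $\Theta$ be $\Theta_p$ or $\tilde\Theta_p$, and let $\hat\theta$ be any ML estimator over $\Theta$. Then
\[
\cE(\hat\theta,\Theta)\asymp1\wedge\frac p{\sqrt T}.
\]
Moreover, suppose that $T\ge C_0p\log p$ and that the true network is stationary, has no edges and has all biases equal to $\rho_0$. Then $|\hat b_1-b_1|\ge c(1\wedge p/\sqrt T)$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
We derive one inequality and use it for both bounds.

\step{A basic inequality} Let $\bar\bx$ and $\boldsymbol\Sigma$ be the stationary mean and covariance. Conditioning on the previous state shows that $\boldsymbol\Sigma\succeq(\beta/2)\bI$. The vector
\[
\bpsi(\bx)=\big(1,\boldsymbol\Sigma^{-1/2}(\bx-\bar\bx)\big)\in\mathbb R^{p+1}
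\]
thus satisfies $\|\bpsi\|_2^2\le3p/\beta$, and $E[\bpsi\bpsi^\top]=\bI$ in stationarity. Write $\bpsi_k=\bpsi(\bX(k))$ and $\hat q_i-q_i=\bv_i^\top\bpsi$, and put
\begin{align*}
\bS&=\frac1T\sum_{k<T}\bpsi_k\bpsi_k^\top,\\
\bg_i&=\frac1T\sum_{k<T}\bpsi_k\,\partial_q\ell\big(X_i(k+1),q_i(\bX(k))\big).
\end{align*}
Comparing the ML row with the true row gives $0\le\bv_i^\top\bg_i-\frac12\bv_i^\top\bS\bv_i$. On the event $\mathcal A=\{\frac14\bI\preceq\bS\preceq2\bI\}$, it follows that
\begin{equation}\label{eq:basic}
\|\bv_i\|_2^2\le8\bv_i^\top\bg_i,\qquad\|\bv_i\|_2\le8\|\bg_i\|_2.
\end{equation}
We control $\mathcal A$ by the matrix Chernoff inequality \cite{Tropp}. It states that an average of $N$ i.i.d.\ positive semidefinite matrices of size $p+1$, with mean $\bI$ and norm at most $B$, lies between $\frac12\bI$ and $\frac32\bI$ except with probability $2(p+1)e^{-N/(10B)}$.

\step{Proof of the upper bound} This part is routine. We may assume $T\ge p^2$. Put $t=\lceil T^{1/4}\rceil$ and split the times $t\le k<T$ into residue classes modulo $t$. By Lemma~\ref{lem:mix}, each class is within TV distance $Tp(1-b_{min})^t$ of an i.i.d.\ stationary sample of size at least $T/(2t)$. Its average of $\bpsi_k\bpsi_k^\top$ therefore lies between $\frac12\bI$ and $\frac32\bI$ except with probability $Ce^{-cT^{1/4}}$. The first $t$ terms contribute to $\bS$ a matrix of norm at most $3tp/(\beta T)=o(1)$. A union bound over the classes gives $P(\mathcal A)=1-o(1)$.

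The terms $\partial_q\ell$ in $\bg_i$ are martingale differences bounded by $1/\beta$. For a unit vector $\bu$ and $\lambda>0$, Hoeffding's lemma gives
\[
E\exp\Big(\lambda T\bu^\top\bg_i-\frac{\lambda^2T}{2\beta^2}\bu^\top\bS\bu\Big)\le1.
\]
Hence $P(\bu^\top\bg_i>x,\ \mathcal A)\le e^{-\beta^2Tx^2/4}$ for $x>0$. Take a union bound over $i$ and over a $1/2$-net of the sphere with at most $5^{p+1}$ points. With probability $1-o(1)$, we obtain $\max_i\|\bg_i\|_2\le C\sqrt{p/T}$. Then (\ref{eq:basic}) and the bound on $\|\bpsi\|_2$ give $|\hat q_i(\bx)-q_i(\bx)|\le Cp/\sqrt T$ for all $i$ and $\bx$. The upper bound follows from (\ref{eq:inv}).

\step{Proof of the lower bound} If $T<C_0p\log p$, Theorem~\ref{thm:lbpos} with $d=p$ bounds the error of every estimator below by a constant. It remains to prove the last assertion of the theorem.

In the network without edges the states are i.i.d., so $P(\mathcal A)=1-o(1)$ if $C_0$ is large. Consider the first row and drop its index. Number the coordinates of $\bg$ and $\bv$ by $0,\dots,p$. Since $\boldsymbol\Sigma=\omega\bI$, we have $\bv=(v_0,\sqrt\omega\,\hat\ba)$ and, for $j\ge1$,
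\[
g_j=\frac1{T\omega^{3/2}}\sum_{k<T}\big(X_j(k)-\rho_0\big)\big(X_1(k+1)-\rho_0\big).
\]
Azuma's inequality gives $Eg_j^4\le C/T^2$ for all $j\ge0$.

Now condition on the path of node $1$. The variables $g_2,\dots,g_p$ become independent and centered, with $Eg_j^2\ge c/T$ and $Eg_j^4\le C/T^2$. By H\"older's inequality,
\[
Eg_j^+=\tfrac12E|g_j|\ge\tfrac12(Eg_j^2)^{3/2}(Eg_j^4)^{-1/2}\ge c/\sqrt T.
\]
Chebyshev's inequality, applied to $\sum_{j\ge2}(g_j^+)^2$, and Markov's inequality show that with probability at least $1/2$ the event $\mathcal A$ occurs and
\begin{equation}\label{eq:score}
\sum_{j\ge1}(g_j^+)^2\ge\frac{cp}T,\quad\|\bg\|_4^4\le\frac{Cp}{T^2},\quad\|\bg\|_2^2\le\frac{Cp}T.
\end{equation}
On this event, (\ref{eq:basic}) gives $|v_0|\le\|\bv\|_2\le C\sqrt{p/T}=o(1)$.

The bias $\rho_0$ is interior to its range. So there is a constant $\epsilon_1>0$ such that every row with $|v_0|\le\epsilon_1$ and $\|\ba\|_1\le2\epsilon_1$ is admissible, provided that $\ba\ge0$ in the positive model. If $\|\hat\ba\|_1>\epsilon_1$, we are done. Otherwise, any entry of $\hat\ba$ can be increased slightly with $v_0$ held fixed. The partial derivatives of the log-likelihood in $v_1,\dots,v_p$ are therefore nonpositive at $\bv$.

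The gradient at $\bv$ equals $\bg-\bH\bv$, where $\bH$ is the negative Hessian averaged over the segment from $\mathbf 0$ to $\bv$. We have $0\preceq\bH\preceq2\beta^{-2}\bI$, and $g_j\le(\bH\bv)_j$ for all $j\ge1$. By (\ref{eq:score}), (\ref{eq:basic}) and H\"older's inequality,
\begin{align*}
\frac{cp}T&\le\|\bH\bv\|_2^2\le C\|\bv\|_2^2\le8C\,\bv^\top\bg\\
&\le8C\,\|\bg\|_4\,\|\bv\|_1^{1/2}\,\|\bv\|_2^{1/2}.
\end{align*}
Inserting the bounds on $\|\bg\|_4$ and $\|\bv\|_2$ gives $\|\bv\|_1\ge cp/\sqrt T$. Since $|v_0|\le C\sqrt{p/T}$, we conclude that $b_1-\hat b_1=\|\hat\ba\|_1\ge cp/\sqrt T$.
\end{proof}

\textbf{Remark}: The closed-form estimators of \cite{XKBS} are defined only after the state $\mathbf 0$ has been visited. On the same network, this has probability at most $T(1-\rho_0)^p$. They therefore need exponentially many observations.

\section{A CLOSED-FORM ESTIMATOR}
\label{sec:cf}

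Our estimators use $N$ \emph{segments} of $m+2$ consecutive states, each preceded by a gap of $m$ steps, where $m=\lfloor T/(3N)\rfloor$. In every application, $Np(1-b_{min})^m=o(1)$. By Lemma~\ref{lem:mix}, we may and will treat the segments as independent and stationary. Time is numbered $0,\dots,m+1$ within each segment.

For two segments $\bX,\bX'$, put $\bD(k)=\bX(k)-\bX'(k)$, and let $\cF_k$ be generated by both segments up to time $k$. Taking differences removes the intercept in (\ref{eq:q}):
\[
\bD(k+1)=\bA\bD(k)+\bzeta(k+1).
\]
Given $\cF_k$, the entries of $\bzeta(k+1)$ are independent, centered and bounded by $2$, with variances in $[\beta,1/2]$. In particular,
\begin{equation}\label{eq:pe}
E\big[\bD(k)\bD(k)^\top\,\big|\,\cF_{k-1}\big]\succeq\beta\bI,\qquad\|\bD(k)\|_2^2\le p.
\end{equation}
For $0\le k\le m$, define step sizes by $1/\eta_k=\max\{p,\beta(m-2k)/4\}$. Let $\bPhi_0=\bI$ and
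\begin{align}
\bPhi_k&=\big(\bI-\eta_k\bD(k)\bD(k)^\top\big)\bPhi_{k-1},\nonumber\\
\hat\bA&=\sum_{k=1}^m\eta_k\bD(k+1)\bD(k)^\top\bPhi_{k-1}.\label{eq:Ahat}
\end{align}
This is the recursion of \cite{DMST} with increasing step sizes. The small early steps keep the variance low, and the large late steps remove the bias.

\begin{lemma}\label{lem:base}
Let $\theta\in\tilde\Theta_p$, $m\ge(24/\beta)p\log p$ and $\sigma^2=9/(\beta m)$. For every $i$ and every fixed unit vector $\bu$,
\begin{align}
\big|E(\hat\ba_i-\ba_i)^\top\bu\big|&\le m^{-2},\label{eq:bias}\\
E\big[((\hat\ba_i-\ba_i)^\top\bu)^2\big]&\le\sigma^2,\label{eq:var}\\
E\|(\hat\bA-\bA)\bu\|_\infty^2&\le C\sigma^2\log p.\label{eq:max}
\end{align}
\end{lemma}
\begin{proof}
Put $\br_k=\bPhi_k\bu$ and $Z_k=\eta_k\bD(k)^\top\br_{k-1}$. Both are $\cF_k$-measurable. Since $Z_k\bD(k)=\br_{k-1}-\br_k$, the sum (\ref{eq:Ahat}) telescopes:
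\begin{equation}\label{eq:dec}
(\hat\bA-\bA)\bu=-\bA\br_m+\sum_{k=1}^mZ_k\bzeta(k+1).
\end{equation}
Because $\eta_k\|\bD(k)\|_2^2\le1$, we have
\[
\|\br_k\|_2^2\le\|\br_{k-1}\|_2^2-\eta_k\big(\bD(k)^\top\br_{k-1}\big)^2.
\]
Let $V_k=E\|\br_k\|_2^2$. Taking expectations and using (\ref{eq:pe}) gives
\begin{equation}\label{eq:two}
EZ_k^2\le\eta_k(V_{k-1}-V_k),\qquad\beta\eta_kV_{k-1}\le V_{k-1}-V_k.
\end{equation}
We have $\eta_k=1/p$ for $k\ge m/2$, so $V_m\le e^{-\beta m/(2p)}\le m^{-4}$.

Next, $0\le1/\eta_{k-1}-1/\eta_k\le\beta/2$ implies $\eta_k-\eta_{k-1}\le\beta\eta_k^2/2$. Put $W=\sum_{k=1}^m\eta_k(V_{k-1}-V_k)$. Summation by parts and (\ref{eq:two}) yield
\[
W\le\eta_0+\sum_{k=1}^m(\eta_k-\eta_{k-1})V_{k-1}\le\eta_0+\frac W2.
\]
Thus $\sum_kEZ_k^2\le W\le2\eta_0\le8/(\beta m)$.

The sum in (\ref{eq:dec}) is a martingale, and $\|\bA\br_m\|_\infty\le\|\br_m\|_2$. This proves (\ref{eq:bias}). It also bounds the left side of (\ref{eq:var}) by $2m^{-4}+8/(\beta m)\le\sigma^2$.

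Finally, vector martingale differences $\boldsymbol\xi_k$ satisfy $E\|\sum_k\boldsymbol\xi_k\|_r^2\le(r-1)\sum_kE\|\boldsymbol\xi_k\|_r^2$ for $r\ge2$ \cite{Pin}. Take $r=2\log p$, for which $\|\cdot\|_\infty\le\|\cdot\|_r\le\sqrt e\,\|\cdot\|_\infty$ on $\mathbb R^p$. This gives (\ref{eq:max}).
\end{proof}

Given any estimates $\hat\bA$ and $\hat\bb$, we estimate $\brho$ from one further segment $\bX''$. Clip each $\hat b_i$ to $[b_{min},1]$ and put
\begin{equation}\label{eq:rho}
\begin{gathered}
\mathbf z=\frac1m\sum_{k=0}^{m-1}\bX''(k)-\tfrac12\one,\\
\hat{\mathbf h}=\frac1m\sum_{k=1}^{m}\bX''(k)-\tfrac12\one-\hat\bA\mathbf z,\qquad\hat\rho_i=\frac12+\frac{\hat h_i}{\hat b_i}.
\end{gathered}
\end{equation}
By (\ref{eq:q}), $\hat{\mathbf h}-\mathbf h+(\hat\bA-\bA)\mathbf z$ is an average of $m$ bounded martingale differences. Azuma's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:rhoerr}
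\|\hat\brho-\brho\|_\infty\le C\Big(\|(\hat\bA-\bA)\mathbf z\|_\infty+\|\hat\bb-\bb\|_\infty+\sqrt{\tfrac{\log p}m}\Big).
\end{equation}

\begin{theorem}\label{thm:cf}
We have $\cE^*(\Theta_p)\le C\sqrt{p\log p/T}$. For $T\ge C_0p\log p$, this is achieved with $N=3$ by (\ref{eq:Ahat}), $\hat\bb=\one-\hat\bA\one$ and (\ref{eq:rho}).
\end{theorem}
\begin{proof}
The bound is trivial for $T<C_0p\log p$. Otherwise Lemma~\ref{lem:base} applies. The vector $\mathbf z$ is independent of $\hat\bA$, and $\|\mathbf z\|_2\le\sqrt p$. Apply (\ref{eq:max}) in the directions of $\mathbf z$, of $\one$ and of each $\be_j$, and sum over $j$. In either variant of the model, this gives
\begin{multline}\label{eq:three}
E\|\hat\bA-\bA\|_\infty^2+E\|(\hat\bA-\bA)\mathbf z\|_\infty^2\\
+E\|(\hat\bA-\bA)\one\|_\infty^2\le\frac{Cp\log p}m.
\end{multline}
In the positive model, $\bb=\one-\bA\one$. Markov's inequality and (\ref{eq:rhoerr}) finish the proof.
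\end{proof}

For small in-degrees, the Dantzig selector \cite{CT,HLL} does better. We include its standard analysis for completeness.

\begin{theorem}\label{thm:sparse}
For every $d$, $\cE^*(\tilde\Theta_d)\le Cd\sqrt{\log p/T}$.
\end{theorem}
\begin{proof}
We may assume $T\ge C_0\log p$. Take $N=3$ and put
\[
\bG=\frac1m\sum_{k=1}^m\bD(k)\bD(k)^\top,\quad\bG_1=\frac1m\sum_{k=1}^m\bD(k)\bD(k+1)^\top.
\]
Let $\bG_0\succeq\beta\bI$ be the average of the conditional expectations in (\ref{eq:pe}), and let $\lambda=C\sqrt{\log p/m}$. By Azuma's inequality, with probability $1-o(1)$ all entries of $\bG-\bG_0$ and of $\bG_1-\bG\bA^\top$ are at most $\lambda$ in absolute value.

Let $\hat\ba_i$ minimize $\|\ba\|_1$ subject to $\|\bG\ba-\bG_1\be_i\|_\infty\le\lambda$, and put $\bDel=\hat\ba_i-\ba_i$. On the above event, $\ba_i$ is feasible, so $\|\bG\bDel\|_\infty\le2\lambda$ and $\|\hat\ba_i\|_1\le\|\ba_i\|_1\le1$. Hence $\|\bDel\|_1\le2$, and at least half of $\|\bDel\|_1$ lies on the support of $\ba_i$. Therefore $\|\bDel\|_1\le2\sqrt d\,\|\bDel\|_2$ and
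\[
\frac{\beta\|\bDel\|_1^2}{4d}\le\bDel^\top\bG_0\bDel\le2\lambda\|\bDel\|_1+\lambda\|\bDel\|_1^2\le4\lambda\|\bDel\|_1.
\]
So $\|\bDel\|_1\le16d\lambda/\beta$. Set $\hat b_i=1-\|\hat\ba_i\|_1$ and use (\ref{eq:rhoerr}) with $\|\mathbf z\|_\infty\le1/2$.
\end{proof}

\section{A LOWER BOUND FOR THE GENERIC BAR MODEL}
\label{sec:lbgen}

When both signs are allowed, many weak edges can hide their total weight. We need two distributions with matching moments, as in \cite{LNS,CL}. They must also be concentrated near zero, since a row of $\bA$ has $\ell_1$ norm below one. We arrange this with the change of measure of Wu and Yang \cite{WY}.

\begin{lemma}\label{lem:prior}
Let $L\ge1$ be an integer and $K=6L$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $2L$ such that
\[
\int|x|\,d\nu_0+\frac1{4K}\le\int|x|\,d\nu_1\le\frac1K.
\]
\end{lemma}
\begin{proof}
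Let $f(y)=y^{-1/2}$ on $[K^{-2},1]$. Suppose that a polynomial $Q$ of degree at most $L$ satisfies $|Q-f|\le K/8$ on this interval. Then $|Q|\le9K/8$ there, and $Q(K^{-2})-Q(4K^{-2})\ge K/4$. The Markov brothers' inequality bounds $|Q'|$ by $2L^2\max|Q|$ divided by the length of the interval, which is at least $35/36$. The same difference is thus at most $27K/140<K/4$, a contradiction.

By the Hahn--Banach and Riesz theorems, there is a signed measure of total mass one in absolute value that annihilates these polynomials and integrates $f$ to at least $K/8$. Doubling its positive and negative parts gives probability measures $\lambda_1,\lambda_0$. They have equal moments up to order $L$, and $\int f\,d(\lambda_1-\lambda_0)\ge K/4$.

Let $Y_l$ have law $K^{-2}y^{-1}\lambda_l(dy)$ on $[K^{-2},1]$, with the remaining mass at zero. Let $\nu_l$ be the law of $\pm\sqrt{Y_l}$, with an independent fair sign. The odd moments vanish, and $EY_l^r=K^{-2}\int y^{r-1}d\lambda_l$ does not depend on $l$ for $1\le r\le L$. Finally, $\int|x|\,d\nu_l=K^{-2}\int f\,d\lambda_l\le1/K$, which gives both inequalities.
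\end{proof}

\begin{theorem}\label{thm:lbgen}
For $d\ge\sqrt p$,
\[
\cE^*(\tilde\Theta_d)\ge c\Big(1\wedge\frac d{\sqrt{T\log p}}\Big).
\]
The bound also holds for estimating only $\bb$, only $\brho$, or only $\min_ib_i$.
\end{theorem}
\begin{proof}
The likelihood does not factor over the entries of a row. We therefore change the prior one entry at a time, and use that each factor of the likelihood is affine in that entry.

\step{The priors} Use (\ref{eq:test}) with $i=n+1$, $\mu=1/2$ and $\ba$ supported on the first $s$ sources. Put $L=\lceil\log p\rceil$, $K=6L$ and
\[
M=\sqrt{\frac{\beta L}{6T}}\wedge\frac{\epsilon_0K}{4s}.
\]
Since $s\ge\sqrt p$, we have $M\le\epsilon_0/4$. For $0\le j\le s$, let $\Pi_j$ be the prior under which $a_1/M,\dots,a_s/M$ are independent, the first $j$ having law $\nu_1$ and the others law $\nu_0$.

Under each $\Pi_j$, the mean of $\|\ba\|_1$ is at most $sM/K\le\epsilon_0/4$. By Hoeffding's inequality, $\|\ba\|_1$ is within $sM/(16K)$ of its mean, and hence at most $\epsilon_0/2$, except with probability
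\[
\xi=2\exp\big(-s/(128K^2)\big).
\]
Note that $s\xi=o(1)$. If $\|\ba\|_1>\epsilon_0$, generate the data from the null network. Let $\bar P_j$ be the resulting law of the trajectory under $\Pi_j$.

\step{Changing one entry} Fix all entries of $\ba$ except $a_j$, and suppose that their absolute values sum to at most $\epsilon_0/2$. Every $a_j\in[-M,M]$ is then admissible. Let $P_x$ be the law of the trajectory when $a_j=Mx$, and let $\bar q_k$ be the value of $q_i(\bX(k))$ when $a_j=0$. Then
\begin{gather*}
\frac{dP_x}{dP_0}=\prod_{k<T}(1+MxY_k),\\
Y_k=\frac{(X_i(k+1)-\bar q_k)(X_j(k)-\frac12)}{\bar q_k(1-\bar q_k)}.
\end{gather*}
Under $P_0$, the $Y_k$ are i.i.d.\ and centered, with variance $I\le1/(2\beta)$.

Let $\nu=\nu_1-\nu_0$, and let $\Delta$ be the TV distance between the mixtures of the $P_x$ under $\nu_1$ and under $\nu_0$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:prior},
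\begin{align*}
4\Delta^2&\le\iint(1+IM^2xx')^T\,d\nu(x)\,d\nu(x')\\
&=\sum_{r>2L}\binom Tr(IM^2)^r\Big(\int x^r\,d\nu\Big)^2\\
&\le4\sum_{r>2L}\Big(\frac{eTIM^2}r\Big)^r\le4\sum_{r>2L}e^{-2r}\le4e^{-4L}.
\end{align*}
Here we used $eTIM^2/(2L)\le e/24<e^{-2}$. Thus $\Delta\le p^{-2}$. Averaging over the other entries shows that $\bar P_{j-1}$ and $\bar P_j$ are within TV distance $p^{-2}+\xi$.

\step{Completion of the proof} Summing over $j$, the TV distance between $\bar P_0$ and $\bar P_s$ is $o(1)$. The means of $\|\ba\|_1$ under $\Pi_0$ and $\Pi_s$ differ by at least $sM/(4K)$. Except with probability $\xi$, the two priors therefore give admissible parameters with $\|\ba\|_1$ in two intervals at distance at least $sM/(8K)$.

By (\ref{eq:testpar}), an estimator of $b_i=\min_jb_j$ or of $\rho_i$ with error below $csM/K$ would give a test whose error probabilities sum to at most $2\delta+2\xi$. This contradicts the TV bound. Finally, $sM/K\asymp1\wedge d/\sqrt{T\log p}$.
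\end{proof}

\textbf{Remark}: The number $\min_ib_i$ is the level of persistent excitation, which \cite{XKBS} assumes to be bounded below. In the generic model, measuring this one number to a small constant accuracy already takes order $p^2/\log p$ observations.

\section{AN OPTIMAL ESTIMATOR FOR THE GENERIC BAR MODEL}
\label{sec:ubgen}

By (\ref{eq:rhoerr}) and (\ref{eq:three}), it remains to estimate the norms $\|\ba_i\|_1$. Following \cite{LNS,CL}, we replace the absolute value by a polynomial near zero. Those works estimate the polynomial by Hermite expansions, which require Gaussian noise. We use products of independent copies of (\ref{eq:Ahat}) instead. The entries of a row of (\ref{eq:Ahat}) are dependent, but it is enough to bound the spectral norm of their covariance.

\begin{theorem}\label{thm:ubgen}
Fix $\gamma\in(0,1/2]$. For $d\ge p^{1/2+\gamma}$, there is a polynomial-time estimator with
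\[
\cE(\hat\theta,\tilde\Theta_d)\le\frac{Cd}{\sqrt{T\log p}}.
\]
\end{theorem}
\begin{proof}
We may assume $T\ge d^2/\log p\ge p^{1+2\gamma}/\log p$. Let $J$ and $R$ be the smallest odd integers with $J\ge24\log p$ and $R\ge8/\gamma$. Take $N=2(R+1)J+1$ segments. They provide $R+1$ groups of $J$ independent copies of (\ref{eq:Ahat}), and one segment for (\ref{eq:rho}). Since $m\asymp T/\log p$, Lemma~\ref{lem:base} applies, with $\sigma\asymp\sqrt{\log p/T}$. Our target accuracy is thus $Cd\sigma/\log p$.

\step{Sorting the entries} Let $\check\bA$ be the entrywise median of the first group. By (\ref{eq:var}), a single copy misses a given entry by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality,
\begin{equation}\label{eq:pilot}
\|\check\bA-\bA\|_\infty\le2\sigma
\end{equation}
except with probability $p^2e^{-J/8}\le1/p$. Condition on a first group satisfying (\ref{eq:pilot}). Fix a row and drop its index.

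Let $\alpha_j=E\hat a_j$ and $M=5\sigma$. By (\ref{eq:bias}), $|\alpha_j-a_j|\le m^{-2}\le\sigma$. Call $j$ \emph{large} if $|\check a_j|>2\sigma$, and \emph{small} otherwise. If $j$ is large, then $a_j$ is nonzero and has the sign of $\check a_j$. If $j$ is small, then $a_j,\alpha_j\in[-M,M]$.

\step{The polynomials} Put $K=\lfloor\gamma\log p/4\rfloor\le J$. Truncate the Chebyshev series of $|x|$ at degree $K$ and subtract the value at zero. The Chebyshev coefficients are $O(r^{-2})$, so this gives a polynomial $Q$ with
\[
Q(0)=0,\qquad\max_{|x|\le1}\big|Q(x)-|x|\big|\le C/K.
\]
Bernstein's growth inequality \cite{DL} states that $|Q(z)|\le|z+\sqrt{z^2-1}|^K\max_{[-1,1]}|Q|$ for complex $z$, where the branch of larger modulus is taken. Hence $|Q(z)|\le C5^K\le Cp^{\gamma/2}$ for $|z|\le2$. Cauchy's estimate then gives $|Q^{(r)}(x)|/r!\le Cp^{\gamma/2}$ for $|x|\le1$ and all $r$.

Define $f_j(x)=\operatorname{sign}(\check a_j)\,x$ for large $j$, and $f_j(x)=MQ(x/M)$ for small $j$. Put $w_{r,j}=f_j^{(r)}(\alpha_j)/r!$. Then
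\begin{equation}\label{eq:w}
|w_{r,j}|\le Cp^{\gamma/2}M^{1-r},\qquad r\ge1.
\end{equation}
We have $f_j(a_j)=|a_j|$ if $j$ is large or if $a_j=0$. At most $d$ indices remain, and for each of them the difference is at most $CM/K$. Also, $|f_j'|\le Cp^{\gamma/2}$ between $a_j$ and $\alpha_j$. Since $m\ge p$,
\begin{equation}\label{eq:approx}
\Big|\sum_jf_j(\alpha_j)-\|\ba\|_1\Big|\le\frac{CdM}K+\frac{Cp^{1+\gamma/2}}{m^2}\le\frac{Cd\sigma}{\log p}.
\end{equation}

\step{Unbiased estimation} For $\by\in\mathbb R^J$, let
\[
U_r(\by)=\binom Jr^{-1}\sum_{|B|=r}\ \prod_{l\in B}y_l,
\]
where $B$ ranges over subsets of $\{1,\dots,J\}$. For a polynomial $f(x)=\sum_{r\le J}c_rx^r$, put $\hat f(\by)=\sum_rc_rU_r(\by)$. This is the only symmetric function that is affine in each variable and satisfies $\hat f(x\one)=f(x)$. By this uniqueness, for every $\alpha$,
\begin{equation}\label{eq:polar}
\hat f(\by)=\sum_{r\ge0}\frac{f^{(r)}(\alpha)}{r!}\,U_r(\by-\alpha\one).
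\end{equation}

Let $\hat\ba^{(1)},\dots,\hat\ba^{(J)}$ be the estimates of our row in one of the remaining groups, and define
\[
F=\sum_{j=1}^p\hat f_j\big(\hat a_j^{(1)},\dots,\hat a_j^{(J)}\big).
\]
The vectors with entries $\varepsilon_j^{(l)}=\hat a_j^{(l)}-\alpha_j$ are i.i.d.\ over $l$ and centered. By (\ref{eq:var}), their covariance satisfies $\bGam\preceq\sigma^2\bI$. By (\ref{eq:polar}),
\[
F-\sum_jf_j(\alpha_j)=\sum_{r=1}^K\binom Jr^{-1}\sum_{|B|=r}\sum_jw_{r,j}\prod_{l\in B}\varepsilon_j^{(l)}.
\]
The terms belonging to different sets $B$ are centered and uncorrelated. For $|B|=r$, the inner sum over $j$ has variance $\bw_r^\top\bGam^{\circ r}\bw_r$, where $\bw_r=(w_{r,j})_j$ and $\bGam^{\circ r}$ is the entrywise $r$-th power. This matrix is a principal submatrix of the Kronecker power $\bGam^{\otimes r}$, so $\bGam^{\circ r}\preceq\sigma^{2r}\bI$. Thus $EF=\sum_jf_j(\alpha_j)$ and, by (\ref{eq:w}),
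\begin{align*}
\operatorname{Var}F&\le\sum_{r=1}^K\sigma^{2r}\|\bw_r\|_2^2\\
&\le Cp^{1+\gamma}M^2\sum_{r\ge1}25^{-r}\le Cp^{1+\gamma}\sigma^2.
\end{align*}

\step{Completion of the proof} By Chebyshev's inequality,
\[
P\Big(|F-EF|>\frac{d\sigma}{\log p}\Big)\le\frac{Cp^{1+\gamma}\log^2p}{d^2}\le p^{-\gamma/2}.
\]
Compute $F$ in each of the $R$ remaining groups, and let $1-\hat b_i$ be the median. The median deviates from $EF$ by more than $d\sigma/\log p$ with probability at most $2^Rp^{-\gamma R/4}\le2^Rp^{-2}$. A union bound over the rows and (\ref{eq:approx}) give $\|\hat\bb-\bb\|_\infty\le Cd\sigma/\log p$ with probability $1-o(1)$.

Estimate $\bA$ by one copy of (\ref{eq:Ahat}), and $\brho$ by (\ref{eq:rho}). By (\ref{eq:three}) and (\ref{eq:rhoerr}), with probability at least $1-\delta/2$ this adds an error of at most $C\sigma\sqrt{p\log p}\le Cd\sigma/\log p$. Each $U_r$ is a normalized coefficient of the polynomial $\prod_l(1+y_lx)$, so all steps take polynomial time.
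\end{proof}

\section{MINIMAX RATES}
\label{sec:rates}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1/2]$. If $d\le p^{1/2-\gamma}$, then
\[
\cE^*(\Theta_d)\asymp\cE^*(\tilde\Theta_d)\asymp1\wedge d\sqrt{\frac{\log p}T}.
\]
If $p^{1/2+\gamma}\le d\le p$, then
\[
\cE^*(\Theta_d)\asymp1\wedge\sqrt{\frac{p\log p}T},\qquad\cE^*(\tilde\Theta_d)\asymp1\wedge\frac d{\sqrt{T\log p}}.
\]
\end{theorem}
\begin{proof}
In the first range, the logarithm in Theorem~\ref{thm:lbpos} is at least $c\log p$. Combine this with Theorem~\ref{thm:sparse} and $\Theta_d\subset\tilde\Theta_d$. In the second range, $s^2\ge n\log n$, so
\[
s^2\log\Big(1+\frac{n\log n}{2s^2}\Big)\ge\frac{n\log n}4.
\]
Theorems~\ref{thm:lbpos} and~\ref{thm:cf} then give the rate for $\Theta_d$. Theorems~\ref{thm:lbgen} and~\ref{thm:ubgen} give the rate for $\tilde\Theta_d$.
\end{proof}

Let $T=T(p)$ and $p\to\infty$. Call an estimator \emph{uniformly consistent} if, for every $\epsilon>0$, the worst-case probability of $\|\hat\theta-\theta\|_\infty>\epsilon$ tends to zero. None of our estimators depends on $\delta$. Theorems~\ref{thm:ml} and~\ref{thm:main} therefore give the following thresholds.
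\begin{itemize}
\item On $\Theta_p$, a uniformly consistent estimator exists if and only if $T/(p\log p)\to\infty$.
\item On $\tilde\Theta_p$, one exists if and only if $T\log p/p^2\to\infty$.
\item On either space, the ML estimator is uniformly consistent if and only if $T/p^2\to\infty$.
\end{itemize}

\textbf{Remark}: The loss of the ML estimator persists when $p$ is large and fixed and $T\to\infty$. For every $T\ge p^2$, its worst-case error exceeds the minimax error by a factor of order $\sqrt{p/\log p}$ in the positive model, and of order $\sqrt{\log p}$ in the generic model.

\section{CONCLUSIONS}
\label{sec:concl}

We found the exact order of the number of observations needed to estimate all parameters of a large BAR network, for both parameter spaces of \cite{XKBS}. The noise weights alone force these orders. Negative correlations make the problem almost quadratically harder, and the ML estimator is suboptimal in both variants.

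Two questions are left open. For $d=p^{1/2+o(1)}$, Theorems~\ref{thm:lbpos} and \ref{thm:cf}--\ref{thm:lbgen} determine the minimax error only within a factor $O(\log p)$. We have also not determined how the constants depend on $b_{min}$, $\rho_{min}$ and $\rho_{max}$.

\end{document}
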